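\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Ot}{\widetilde{O}}

\title{SAT with $m$ clauses reduces to One-in-Two Matching\\
of dimension $m^{4/3+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-in-Two Matching is the variant of bipartite matching in which the
permutation must fix exactly one index of each pair $\{2i-1,2i\}$.
Caracciolo, Fichera and Sportiello proved it NP-complete by encoding a
SAT instance with $L$ literal occurrences in a matrix of dimension $4L$,
and deduced the same dimension for 3-Dimensional Matching (3DM). With
$m$ clauses and $m$ variables, this can be quadratic in $m$.

We give a deterministic polynomial-time reduction whose dimension, for
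$m$ clauses of mean length $w$, is $m\,w^{1/3+o(1)}$ times a power of
$\log m$. This is sublinear in $L$ once $w$ exceeds a fixed power of
$\log m$. Whatever the number of variables, dimension $m^{4/3+o(1)}$
suffices. We prove that the exponents $1/3$ and $4/3$ are optimal among
projections, that is, reductions in which each matrix entry depends on
the presence of at most one literal occurrence. For 3DM we reach
dimension $m^{1+o(1)}$. For clauses of bounded length our gain is only a
constant factor, from $4L$ to $2L+4$.
\end{abstract}

\noindent\textit{ACM-class: F.2.2}

\section{Introduction}
\label{sec.intro}

The theory of NP-completeness~\cite{Cook,Karp,GJ} treats all polynomial
reductions alike. Their size starts to matter when one wants to use
them, either to run an algorithm for one problem on instances of
another, or to carry a lower bound in the opposite direction. For a
matching problem the natural size is the \emph{dimension}, the number of
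vertices on each side, since exhaustive search is exponential in this
quantity and only polynomial in the number of edges.

A SAT instance is a list of $m$ clauses, each a set of literals. Its
\emph{length} $L$ is the total number of literal occurrences, that is,
the number of edges of its factor graph. Classical reductions to
matching problems build a small gadget for every occurrence, so their
dimension is at least proportional to $L$. They spend vertices of the
target to describe edges of the source. Yet a matrix of dimension $d$
has $d^2$ entries, and one may hope to store the occurrences there.

This paper determines, for the One-in-Two Matching Problem and a natural
class of reductions, how much can be saved in this way.

\subsection{Motivations and earlier work}

One-in-Two Matching was introduced by Caracciolo, Fichera and
Sportiello~\cite{CFS}. Their main result is a reduction from SAT of
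dimension $4L$, which also gives a reduction to 3-Dimensional Matching
of the same dimension. Compactness was one of their goals, as they had in
mind a physical device with one site for each matrix entry. With $m$
variables and $m$ long clauses their dimension is of order $m^2$.
Sharing common subclauses beforehand, by Lupanov's
method~\cite{Lupanov}, saves a factor $\log m$. We know of no earlier
reduction to either problem that saves a power of $m$.

Related savings have recently been found for other problems: few elements
for Hitting Set~\cite{SX}, few clauses in CNF encodings~\cite{KPS}, and
few vertices for Feedback Vertex Set~\cite{FVS}. The last work is the
closest to ours in method. It stores a table in the edges of its output
and reads several parts of it through a system of slots, and we use both
devices. The particular difficulty with matchings is that one cannot
prescribe which row goes to which column, so that simultaneous readings
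interfere with each other.

We remove the interference with the graphs of Ruzsa and
Szemer\'edi~\cite{RS}, whose edges split into many large induced
matchings. Selecting one of these matchings by switching on its vertices
is a known idea in shared-channel communication~\cite{BLM,AMS} and in
streaming lower bounds~\cite{GKK}.

Here is a rough account of the exponent. Take $m$ variables and $m$
clauses, and suppose that $m/t$ true literals satisfy $t$ clauses each.
If $t$ is small, we can give $t$ copies to every literal and match
clauses to copies, at cost $mt$. If $t$ is large, we divide the clauses
of each literal among $t$ square tables of side $\sqrt{m/t}$. The
Ruzsa--Szemer\'edi graphs let us pay only for the tables of the literals
in use, about $m\sqrt{m/t}$ in all. The two costs meet at $t=m^{1/3}$.
Our lower bound shows that every projection essentially pays one of
them.

\subsection{Definition of the matching problems}

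We write $[n]=\{1,\ldots,n\}$ and take logarithms in base 2. The two
problems are as follows.
\[
\begin{array}{l|l}
\multicolumn{2}{l}{\textbf{One-in-Two Matching, dimension $d$:}}\\
\hline
\rule{0pt}{13pt}
\text{a $d\times d$ matrix $W$ of 0s and 1s;} &
\text{a permutation $\pi$ of $[d]$;}\\
\text{a partition of $[d]$ into blocks} &
\text{$\pi$ fixes exactly one index per block,}\\
\text{of two indices.} &
\text{and $W_{i\pi(i)}=1$ whenever $\pi(i)\neq i$.}
\end{array}
\]
\[
\begin{array}{l|l}
\multicolumn{2}{l}{\textbf{3-Dimensional Matching (3DM), dimension $d$:}}\\
\hline
\rule{0pt}{13pt}
\text{$d$ rows, $d$ columns and $d$ layers;} &
\text{a set of $d$ allowed triples;}\\
\text{allowed (row, column, layer) triples.} &
\text{each row, column and layer is used once.}
\end{array}
\]
In the first problem we call an index \emph{live} if it is not fixed. A
solution thus consists of one live index per block and a perfect
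matching of the live rows to the live columns, through 1s lying outside
the diagonal $2\times2$ blocks.

\subsection{Definition of projections, and results}

Let $F$ be a formula, and let $y$ have one bit $y_{\ell,C}$ for each
occurrence of a literal $\ell$ in a clause $C$. Write $F_y$ for the
formula in which only the occurrences with $y_{\ell,C}=1$ are kept. A
clause that becomes empty is false. Following Skyum and
Valiant~\cite{SV}, a \emph{projection} of $F$ to One-in-Two Matching is
a matrix with fixed blocks and with entries of the form
\[
0,\qquad 1,\qquad y_{\ell,C},\qquad 1-y_{\ell,C},
\]
which, for every $y$, has a solution if and only if $F_y$ is
satisfiable. It is \emph{monotone} if the last form is not used.
Projections to 3DM are defined in the same way, with one entry per
triple.

\begin{theorem}
\label{th.upper}
Let $F$ have $m\geq2$ non-empty clauses and length $L$, and put
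$w=\min\{\lceil L/m\rceil,2m\}$. Each of the following can be
constructed in deterministic polynomial time, so as to be solvable if
and only if $F$ is satisfiable:
\begin{itemize}
\item[(a)] a One-in-Two Matching instance of dimension $2L+4$;
\item[(b)] a One-in-Two Matching instance of dimension at most
\[
m\,w^{1/3}\;2^{O(\sqrt{\log w})}\,(\log 2m)^{O(1)};
\]
\item[(c)] a 3DM instance of dimension at most
$m\;2^{O(\sqrt{\log w})}\,(\log 2m)^{O(1)}$.
\end{itemize}
If $F$ has at most $m$ variables, then (b) and (c) are given by monotone
projections of $F$.
\end{theorem}

For the converse, let $\Gamma$ be a simple $w$-regular bipartite graph
between two copies of $[n]$, with $w\geq1$. Let $F_\Gamma$ be the
formula with the $2n$ clauses
\[
C_j=\bigvee_{i:\,(i,j)\in\Gamma}u_i\quad(j\in[n]),
\qquad\qquad
u_i\vee\overline{u}_i\quad(i\in[n]).
\]

\begin{theorem}
\label{th.lower}
For all sufficiently large $n$, and for every $w$ and $\Gamma$, every
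projection of $F_\Gamma$ to One-in-Two Matching has dimension greater
than $n\,w^{1/3}/\lceil\log n\rceil^{6}$.
\end{theorem}

The projection need not be monotone or efficiently computable, and no
complexity hypothesis is used.

\begin{corollary}
Regard SAT with $n$ variables and $2n$ clauses as a function of its
$4n^2$ literal--clause incidence bits. The least dimension of a
projection of this function is $n^{4/3+o(1)}$ for One-in-Two Matching,
and $n^{1+o(1)}$ for 3DM.
\end{corollary}

Indeed, take for $F$ the formula whose $2n$ clauses each contain all the
literals. Theorem~\ref{th.upper} gives both upper bounds. Setting some
bits to 0 turns a projection of $F$ into one of $F_\Gamma$ with $\Gamma$
complete, so Theorem~\ref{th.lower} applies. For 3DM, keep only $u_1$ in
each clause. A solution must use a triple depending on each of these
$2n$ occurrences, so the dimension is at least $2n$.

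\section{Proof of the reduction from SAT to One-in-Two Matching}
\label{sec.red}

\subsection{Switching graphs}

A \emph{switching graph} is a bipartite graph between \emph{demands} and
\emph{supplies}, in which each vertex is labelled by a literal. Under a
truth assignment, the vertices with true labels are \emph{active}. The
graph is \emph{feasible} if, for some assignment, the active demands can
be matched to distinct active supplies.

\begin{lemma}
\label{lem.switch}
A switching graph with $N$ vertices can be converted in polynomial time
into a One-in-Two Matching instance of dimension $2N+4$, which is
solvable if and only if the graph is feasible. Each edge has its own
matrix entry, and deleting the edge only changes that entry from 1 to 0.
\end{lemma}

\begin{proof}
Take a block $\{v^0,v^1\}$ for every vertex $v$, and two extra blocks.
The index $v^\sigma$ is meant to be live when the variable in the label
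of $v$ has value $\sigma$. Let $v^*$ be the index for which the label is
true. The \emph{port} of $v$ is row $v^*$ if $v$ is a demand, and column
$v^*$ if $v$ is a supply.

For each variable, list the vertices whose labels involve it, with the
supplies first. If $u$ immediately precedes $v$, then $u$ is a supply or
$v$ is a demand. Hence there is at most one port among the rows of $u$
and the columns of $v$. Choose $\sigma$ such that neither row $u^\sigma$
nor column $v^\sigma$ is a port, and call the entry
$(u^\sigma,v^\sigma)$ a \emph{link}. A row is \emph{spare} if it is not
a port and contains no link. A column is \emph{open} if it contains no
link. Outside the diagonal blocks, put 1s exactly
\begin{itemize}
\item at the links;
\item at $(a^*,b^*)$, for each edge from a demand $a$ to a supply $b$;
\item wherever a spare row meets an open column.
\end{itemize}

A link is the only 1 in its row and in its column. So in any solution
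$u^\sigma$ is live if and only if $v^\sigma$ is live, and the live
indices define a truth assignment. The live ports are those of the
active vertices. The solution therefore matches the active demands to
distinct active supplies.

Conversely, take a feasible assignment. Choose the live indices
accordingly, and arbitrarily in the extra blocks. Use the live links and
the given matching. There remain $k\geq2$ live rows, all spare, and $k$
live columns, all open. The only forbidden pairs are those within a
block, and they form a matching. Since $k\geq2$, the graph $K_{k,k}$
minus a matching has a perfect matching.
\end{proof}

A clause $\ell_1\vee\cdots\vee\ell_k$ is expressed by one demand
labelled $\overline{\ell}_1$, joined to $k-1$ supplies of its own
labelled $\ell_2,\ldots,\ell_k$. A formula of length $L$ thus becomes a
switching graph with $L$ vertices. This proves
Theorem~\ref{th.upper}(a).

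It also allows us to \emph{control} a switching graph by a Boolean
circuit. We introduce a variable for each gate, and write clauses saying
that the gates are computed correctly and that the circuit accepts. This
costs $O(1)$ vertices per gate, and any gate can then serve as a label.

\subsection{Two combinatorial tools}

The first tool is a form of batch code~\cite{IKOS}. We derive it from
dispersers in a standard way (compare~\cite{BMVZ}), using the following
theorem of Ta-Shma, Umans and Zuckerman~\cite{TUZ}. For powers of two
$K\leq N$ with $N\geq2$, one can construct in time polynomial in $N$ a
bipartite graph with $N$ left vertices of degree $(\log 2N)^{O(1)}$ and
$M=\Omega(K/\log^3N)$ right vertices, in which any $K$ left vertices
have at least $M/2$ neighbours.

\begin{lemma}
\label{lem.bins}
There is an integer $\lambda=(\log 2m)^{O(1)}$ with the following
property. For $N\leq2m$ and $k\geq1$, one can construct in polynomial
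time at most $\lambda k$ subsets of $[N]$, called bins, each of size at
most $\lceil N/k\rceil$, such that any $k$ or fewer elements can be
assigned to distinct bins containing them.
\end{lemma}

\begin{proof}
If $k\geq N$, use singletons. Otherwise take the above graph for each
power of two $K\leq k$, rounding $N$ up and discarding the surplus left
vertices. Replace each right vertex by $\lceil8K/M\rceil$ copies. There
are now $M'\geq8K$ right vertices, and the left degree is still
polylogarithmic. Merge the right vertices into $8K$ groups of size at
most $M'/(4K)$. Any $K$ left vertices are adjacent to at least $2K$
groups.

Combine these graphs on their common left side. The result has fewer
than $16k$ right vertices and $N(\log2m)^{O(1)}$ edges. Any $j\leq k$
left vertices have at least $j$ neighbours, as one sees by choosing
$K\leq j<2K$. By Hall's theorem they can be matched. Finally, cut the
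neighbourhood of each right vertex into as few bins of size at most
$\lceil N/k\rceil$ as possible. This gives $k(\log2m)^{O(1)}$ bins and
preserves the matchings.
\end{proof}

The second tool is the Ruzsa--Szemer\'edi construction~\cite{RS}. It
says that the edge sets $\{(\tau+\alpha_f,\tau+\beta_f):f\in[R]\}$, for
$\tau\in[P]$, are disjoint induced matchings of their union.

\begin{lemma}
\label{lem.rs}
For $1\leq P\leq R$, one can compute in time polynomial in $R$ positive
integers $\alpha_f\leq\beta_f\leq O(R)\,2^{O(\sqrt{\log P})}$, for
$f\in[R]$, such that for all $\tau,\tau'\in[P]$ and $f,f',g\in[R]$,
\begin{equation}
\label{eq.rs}
\tau+\alpha_f=\tau'+\alpha_g,\quad \tau+\beta_{f'}=\tau'+\beta_g
\qquad\Longrightarrow\qquad
\tau=\tau',\quad f=f'=g .
\end{equation}
\end{lemma}

\begin{proof}
Behrend's construction~\cite{Behrend} gives, in polynomial time, a set
$A\subseteq[N]$ of size $P$ with no non-trivial three-term arithmetic
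progression, where $N=O(P)\,2^{O(\sqrt{\log P})}$. Choose distinct pairs
$(e_f,a_f)$ with $0\leq e_f<\lceil R/P\rceil$ and $a_f\in A$, and put
\[
\alpha_f=3Ne_f+a_f,\qquad \beta_f=3Ne_f+2a_f .
\]
The numbers $\tau+a$ and $\tau+2a$ lie in $[3N]$, so the two equations
force $e_f=e_g=e_{f'}$. They then give $a_f+a_g=2a_{f'}$. Hence
$a_f=a_g=a_{f'}$ and $\tau=\tau'$.
\end{proof}

\subsection{Levels and slots}
\label{ssec.slots}

We may assume that there are at most $m$ variables, by a classical
argument~\cite{AL}. While the variables outnumber the clauses, find by
bipartite matching a minimal set $Y$ of variables occurring in fewer
than $|Y|$ clauses. By minimality, all but one of the variables of $Y$
can be matched to these clauses. So each of these clauses can be
satisfied by a variable of its own, and we delete them together with
$Y$. This is the only step that is not a projection.

From now on $F$ has at most $m$ variables, at most $m$ clauses, and
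length at most $wm$. The notation $\Ot$ hides a factor
$2^{O(\sqrt{\log w})}(\log2m)^{O(1)}$. Let $D_\ell$ be the number of
clauses containing $\ell$.

A \emph{level} is a power of two $t$ with $1\leq t<2m$. At most
$\min\{2m,2wm/t\}$ literals have $D_\ell>t/2$. Apply
Lemma~\ref{lem.bins} to them with $k=\lceil2m/t\rceil$, and call the
bins the \emph{slots} of level $t$. There are $O(\lambda m/t)$ of them,
and each contains at most $P_t=\min\{t,w\}$ literals.

Suppose that an assignment satisfies $F_y$. Choose a true literal in
each clause of $F_y$, and say that it \emph{serves} that clause. A
literal has level $t$ if it serves more than $t/2$ and at most $t$
clauses. Fewer than $2m/t$ literals have level $t$. Therefore
\begin{equation}
\label{eq.slots}
\text{every serving literal can be given its own slot, of its level,
containing it.}
\end{equation}

\subsection{The construction}

Put $h=\lceil w^{1/3}\rceil$. Name the clauses by distinct binary
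strings of length $\mu=\lceil\log m\rceil$, and write $C_\kappa$ for bit
$\kappa$ of the name of $C$. The switching graph for $F_y$ has three
parts.

\paragraph{Copies.}
Take one demand for each clause, and $\lceil D_\ell/h^2\rceil$ supplies
labelled $\ell$ for each literal $\ell$. Join the demand of $C$ to these
supplies when $\ell\in C$ and $y_{\ell,C}=1$. This uses at most
$3m+wm/h^2=O(mh)$ vertices.

\paragraph{Tables.}
Fix a level $t$ and put $R=\lambda t$. Each literal $\ell$ with
$D_\ell>t/2$ receives $R$ tables of format $h\times h$, initially empty.
If $D_\ell\leq th^2$, apply Lemma~\ref{lem.bins} with $k=t$ to the
clauses containing $\ell$. Each bin has at most $h^2$ clauses. Write
each bin into a separate table, one clause per cell.

Take $\alpha_f,\beta_f$ from Lemma~\ref{lem.rs} with $P=P_t$. For each
slot $\{\ell_1,\ell_2,\ldots\}$ of level $t$, create
\[
\text{demands }(x,i,\kappa),\qquad
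\text{supplies }(x,j,\kappa,\sigma),
\]
where $1\leq x\leq P_t+\max_f\beta_f$, $\;i,j\in[h]$,
$\;\kappa\in[\mu]$ and $\sigma\in\{0,1\}$. Whenever cell $(i,j)$ of
table $f$ of $\ell_\tau$ holds a clause $C$ with $y_{\ell_\tau,C}=1$,
add the edges
\begin{equation}
\label{eq.edge}
(\tau+\alpha_f,\,i,\,\kappa)\ \longleftrightarrow\
(\tau+\beta_f,\,j,\,\kappa,\,C_\kappa),\qquad \kappa\in[\mu].
\end{equation}
By~\eqref{eq.rs}, no edge arises from two different cells. A slot uses
$\Ot(th)$ vertices, so all the slots of all the levels use $\Ot(mh)$.

\paragraph{Control.}
The circuit takes as input a truth assignment for $F$ and the following
choices in each slot. The slot is either unused or \emph{selects} one of
its literals $\ell_\tau$. A used slot makes, for each $f\in[R]$, at most
one \emph{reading} $(i,j,z)$, with $i,j\in[h]$ and $z\in\{0,1\}^\mu$.
The circuit accepts if these choices are well formed and all selected
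literals are true. A reading activates
\begin{equation}
\label{eq.active}
(\tau+\alpha_f,\,i,\,\kappa)\quad\text{and}\quad
(\tau+\beta_f,\,j,\,\kappa,\,z_\kappa),\qquad\kappa\in[\mu].
\end{equation}
The other vertices of the slots are inactive. The demand of a clause is
active unless its name is the string $z$ of some reading.

This circuit does not depend on $y$, and $\Ot(mh)$ gates suffice for it.
Checking the selected literal takes $\Ot(t)$ gates in a slot of level
$t$. There are $\Ot(m)$ possible readings, and the $O(\log m)$-bit names
of the vertices affected by one reading are computed with
polylogarithmically many gates. To turn this list of names into activity
bits, append one record for every vertex and sort with Batcher's
network~\cite{Batcher}, placing each appended record after all equal
names. Compare each appended record with its predecessor, and sort the
records back to their original positions.

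\medskip

We now check the construction. Suppose that $F_y$ is satisfiable. A
literal that serves at most $\lceil D_\ell/h^2\rceil$ clauses matches
their demands to its copies. Any other serving literal, of level $t$
say, has $D_\ell\leq th^2$. Select it in the slot given
by~\eqref{eq.slots}. The clauses it serves can be assigned to distinct
tables, and we read each of them at its cell, with $z$ equal to its
name. The edges~\eqref{eq.edge} match the demands so activated. They are
disjoint, because~\eqref{eq.rs} makes the $\alpha_f$ distinct and the
$\beta_f$ distinct. So the graph is feasible.

Conversely, suppose that the graph is feasible. Consider a reading
$(i,j,z)$ for table $f$, in a slot that selects $\ell_\tau$. For each
$\kappa$, the demand $(\tau+\alpha_f,i,\kappa)$ is matched to an active
supply, whose first coordinate has the form $\tau+\beta_{f'}$. The edge
used comes from some table $g$ of some literal $\ell_{\tau'}$.
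By~\eqref{eq.rs}, $\tau'=\tau$ and $g=f'=f$. The supply is therefore the
one in~\eqref{eq.active}. Hence cell $(i,j)$ of table $f$ of $\ell_\tau$
holds a clause $C$ with $y_{\ell_\tau,C}=1$ and $C_\kappa=z_\kappa$.

The cell is the same for all $\kappa$, so $z$ is the name of $C$, and
this clause is satisfied in $F_y$ by $\ell_\tau$. A clause named in no
reading has an active demand, which is matched to a copy of a true
literal kept in that clause. Thus $F_y$ is satisfied.

The graph has $\Ot(mw^{1/3})$ vertices. Each of its edges is either
always present, or present exactly when one bit of $y$ equals 1.
Lemma~\ref{lem.switch} turns it into a monotone projection, and setting
all the bits of $y$ to 1 proves Theorem~\ref{th.upper}(b).

\section{Proof of the reduction from SAT to 3-Dimensional Matching}
\label{sec.3dm}

With three coordinates the tables are unnecessary, because a clause can
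be attached directly to an edge of an induced matching.

Extend a switching graph by a third kind of labelled vertex, called
\emph{tokens}, and by a set of (demand, supply, token) triples.
Feasibility now means that, for some assignment, the active demands are
covered by pairwise disjoint edges and triples made of active vertices.

\begin{lemma}
\label{lem.tokens}
An extended switching graph with $N$ vertices can be converted in
polynomial time into an equivalent 3DM instance of dimension $2N$. Each
of its triples corresponds to one triple of the instance, and affects no
other.
\end{lemma}

\begin{proof}
Define blocks, ports and links as in Lemma~\ref{lem.switch}, without the
extra blocks, treating each token as a demand with the negated label.
Take two layers $s_v,z_v$ for each vertex $v$. As in~\cite{CFS}, the
first one chooses the fixed index. Allow the triples
\begin{itemize}
\item $(v^\sigma,v^\sigma,s_v)$, for every $v$ and $\sigma$;
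\item $(a^*,b^*,z_c)$, for each triple $(a,b,c)$ of the graph;
\item $(c^*,j,z_c)$, for each token $c$ and each open column $j$;
\item $(i,j,z_v)$ for every $v$, whenever $(i,j)$ is a link, the entry
of an edge, or the crossing of a spare row and an open column.
\end{itemize}
In a solution, the layers $s_v$ leave one live index per block, and the
links force a truth assignment as before. An inactive token $c$ has a
live port, which uses up $z_c$. So the active demands are covered by
disjoint edges and triples of active vertices.

Conversely, given such a cover, use the live links and the pairs
$(a^*,b^*)$ of the cover. Pair the remaining live rows and columns
arbitrarily. This makes $N$ pairs. Those coming from triples or from
inactive tokens require particular layers $z_c$, which are all distinct.
The other pairs take the remaining layers $z_v$ in any order.
\end{proof}

Take the slots of Section~\ref{ssec.slots}, and a permanently active
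demand for each clause. For a slot $\{\ell_1,\ell_2,\ldots\}$ of level
$t$, apply Lemma~\ref{lem.rs} with $P=P_t$ and $R=t$. Create supplies
and tokens, each numbered from 1 to $P_t+\max_f\beta_f$. For every
clause $C\ni\ell_\tau$ with $y_{\ell_\tau,C}=1$, add the triples
\[
(C,\ \tau+\alpha_f,\ \tau+\beta_f),\qquad f\in[t].
\]
The control circuit lets each slot select at most one literal
$\ell_\tau$, which must be true. It activates exactly the supplies
$\tau+\alpha_f$ and the tokens $\tau+\beta_f$ of that slot, for
$f\in[t]$. A slot costs $\Ot(t)$ vertices and gates, so the total is
$\Ot(m)$.

By~\eqref{eq.rs}, a triple whose supply and token are active belongs to
the selected literal. So feasibility implies that $F_y$ is satisfied. In
the other direction, select the serving literals according
to~\eqref{eq.slots}. A literal of level $t$ then has $t$ disjoint
supply--token pairs for the at most $t$ clauses it serves.
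Lemma~\ref{lem.tokens} now proves Theorem~\ref{th.upper}(c).

\section{The origin of the cube root: a negative result}
\label{sec.lower}

We prove Theorem~\ref{th.lower}. Put
\[
\Lambda=\lceil\log n\rceil,\qquad t=w^{1/3}\leq n^{1/3},\qquad
s=\Big\lceil\frac{n}{10\Lambda}\Big\rceil ,
\]
and suppose that $F_\Gamma$ has a projection of dimension
\begin{equation}
\label{eq.small}
d\leq nt/\Lambda^6 .
\end{equation}
All asymptotic statements refer to $n\to\infty$, uniformly in $\Gamma$.

Let $H$ be the bipartite graph between the $d$ rows and the $d$ columns
whose edges are the entries of the form $y_{u_i,C_j}$ outside the
diagonal blocks. Such an edge has \emph{label} $(i,j)$ and
\emph{colour} $i$. We first use Hall's theorem to give a rigid shape to
part of a solution. We then show that there is no room for many vertices
acting as copies of a literal. What remains behaves like a table, and a
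count shows that there is no room for that either.

\subsection{Heights from Hall's theorem}

A \emph{scenario} is a set $X\subseteq[n]$ of true variables, together
with a choice $\gamma(j)\in X$ of a variable of $C_j$ for each $j$.
Given heights $p$ on some vertices, an edge from a row $r$ to a column
$c$ \emph{descends} if $p(r)>p(c)$.

\begin{lemma}
\label{lem.heights}
We have $d\geq2n$. For every scenario there are a matching $M_0$ of $s$
edges in $H$, with vertex set $U$, and heights
$p:U\to\{0,\ldots,n\}$, such that:
\begin{itemize}
\item[(i)] the edges of $M_0$ descend, and have distinct labels of the
form $(\gamma(j),j)$;
\item[(ii)] every descending edge of $H[U]$ has its colour in $X$.
\end{itemize}
\end{lemma}

\begin{proof}
In the clause $u_i\vee\overline{u}_i$, keep only $u_i$ if $i\in X$, and
only $\overline{u}_i$ otherwise. In $C_j$, keep $u_{\gamma(j)}$ and the
variables outside $X$. This formula is satisfiable. Fix a solution of
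the corresponding matrix. Let $G$ be the graph of the off-block 1s
between live rows and live columns, and let $M$ be the perfect matching
of $G$ given by the solution.

Deleting $u_{\gamma(j)}$ from $C_j$ makes the formula unsatisfiable, and
the only 1s that disappear are those labelled $(\gamma(j),j)$. So $G$
has no perfect matching without these edges. By Hall's theorem there are
a set $A_j$ of live rows and a set $B_j$ of live columns, with
$|B_j|<|A_j|$, such that every edge of $G$ from $A_j$ to a column
outside $B_j$ has label $(\gamma(j),j)$. We say that such an edge
\emph{leaves} $j$. An edge from a row outside $A_j$ to a column of $B_j$
\emph{enters} $j$.

Let $f_j$ be the number of edges of $M$ that leave $j$. It exceeds the
number that enter $j$ by $|A_j|-|B_j|$, so $f_j\geq1$. No edge leaves
two different indices, so $\sum_jf_j\leq d/2$. As scenarios exist, this
gives $d\geq2n$.

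Group the $f_j$ by powers of two. We obtain a number $f$ and a set $J$
of at least $n/\log d\geq n/(2\Lambda)$ indices with $f\leq f_j<2f$. For
$j\in J$, choose an edge $e_j\in M$ that leaves $j$ and enters as few
members of $J$ as possible, say $b_j$ of them. Counting the pairs formed
by an edge of $M$ and a member of $J$ that it enters gives
\[
f\sum_{j\in J}b_j\ \leq\ \sum_{j\in J}f_j\ \leq\ 2f|J| .
\]
Join each $j\in J$ to the members of $J$ entered by $e_j$. This graph
has no loops and has average degree at most 4. By Tur\'an's theorem it
has an independent set of size at least $|J|/5$, hence one, $J'$, of
size $s$.

Put $M_0=\{e_j:j\in J'\}$ and
\[
p(r)=\#\{j\in J':r\in A_j\},\qquad p(c)=\#\{j\in J':c\in B_j\}.
\]
For an edge of $G$, the difference $p(r)-p(c)$ is the number of members
of $J'$ that it leaves minus the number that it enters. This equals 1 on
$M_0$. An edge of $H[U]$ whose colour is outside $X$ belongs to $G$ and
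leaves no index, so it does not descend.
\end{proof}

Together with~\eqref{eq.small}, the bound $d\geq2n$ gives
$t\geq\Lambda^6$.

\subsection{Typical scenarios}

We shall use the parameters
\[
\eta=\frac1{t\Lambda^3},\qquad \Delta=t\Lambda^5,\qquad
\theta=\frac{st}{32n},\qquad k=\Big\lceil\frac{s\eta}{64}\Big\rceil .
\]
A \emph{marked set} is a set $S$ of vertices of $H$ with heights in
$\{0,\ldots,n\}$. There are at most $(2d(n+1))^a\leq n^{4a}$ marked sets
of size $a$.

Each marked set $S$ defines a \emph{search} for elements of $X$. Every
row of $H$ lists the colours of its edges to $S$, by increasing height
of the other end. Every column does the same, by decreasing height. Ties
are broken in a fixed way, so the lists depend only on $H$ and the
marked set. The search asks questions of the form ``is $x\in X$?'', and
a colour is \emph{found} when the answer is yes. The \emph{current
colour} of a vertex is the first colour on its list that has not been
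found, if there is one. As long as some colour not yet asked is current
for at least $\theta$ vertices, the search asks the smallest such
colour.

Call $X$ \emph{balanced} if $|X|\leq2n/t$ and every $C_j$ has at least
$w/(2t)$ variables in $X$. A scenario is \emph{typical} if:
\begin{itemize}
\item[(T1)] $X$ is balanced, and $\gamma$ takes no value more than $4t$
times;
\item[(T2)] for every marked set $S$, if the descending edges of $H[S]$
all have colours in $X$, then they have at most $5\Lambda|S|$ different
colours;
\item[(T3)] for every marked set $S$ with $|S|\leq4s/\Delta$, the search
finds fewer than $k$ colours.
\end{itemize}
Choose $X$ by including each element independently with probability
$1/t$. If $X$ is balanced, choose the $\gamma(j)$ independently and
uniformly among their possible values.

\begin{lemma}
\label{lem.typical}
With probability $1-o(1)$, this produces a typical scenario.
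\end{lemma}

\begin{proof}
The mean of $|X|$ is $n/t\geq n^{2/3}$, and the mean number of variables
of $C_j$ in $X$ is $t^2$. Given a balanced $X$, the number of times that
$\gamma$ takes a given value is a sum of independent indicators, of mean
at most $w\cdot2t/w=2t$. As $t\geq\Lambda^6$, Chernoff's bound and a
union bound give~(T1).

A marked set of size $a$ determines the colours of its descending edges.
So it violates~(T2) with probability at most
$t^{-5\Lambda a}\leq n^{-5a}$, and $\sum_{a\geq1}n^{4a}n^{-5a}=o(1)$.

For~(T3), fix a marked set. After a negative answer, at least $\theta$
vertices keep the colour asked as their current colour for ever. Hence
the number of negative answers is at most
\[
\nu=\lfloor2d/\theta\rfloor\leq640\,n/\Lambda^5\leq kt/12 ,
\]
where we used~\eqref{eq.small} and $kt\geq n/(640\Lambda^4)$. No colour
is asked twice, so each answer is positive with probability $1/t$,
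whatever the earlier answers were. To find $k$ colours, the search needs
$k$ positive answers among the first $k+\nu$. This has probability at
most
\[
\binom{k+\nu}{k}t^{-k}\leq
\Big(\frac et+\frac e{12}\Big)^k\leq2^{-k}.
\]
There are at most $2n^{16s/\Delta}=2^{o(k)}$ marked sets to consider,
and $k\to\infty$.
\end{proof}

\subsection{Removing the hubs}

\begin{lemma}
\label{lem.sparse}
In a typical scenario there are a set $Z$ of at most $20s/(t\Lambda^2)$
colours and a matching $M_1\subseteq M_0$ of at least $s/4$ edges with
the following properties. No edge of $M_1$ has its colour in $Z$. Each
edge of $M_1$ is joined to at most $\delta=960\,t\Lambda^9$ others by
descending edges with colours outside $Z$.
\end{lemma}

\begin{proof}
Let $T_x$ be the graph of the descending edges of colour $x$ in $H[U]$.
Sample the vertices of $U$ independently with probability $\eta$. Let
$Z$ be the set of colours $x$ for which the sample spans an edge of
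$T_x$ with probability at least $1/2$. By~(T2) and
Lemma~\ref{lem.heights}(ii), the expected number of colours spanned is
at most $5\Lambda\cdot2s\eta$. This gives the bound on $|Z|$.

For $x\notin Z$, a \emph{hub} of $x$ is a vertex of degree at least
$\Delta$ in $T_x$. We make three claims.

\emph{Each $x\notin Z$ has fewer than $4/\eta$ hubs.} Otherwise at least
$2/\eta$ hubs lie on the same side. One of them is sampled with
probability at least $1-e^{-2}$. Given this, one of its neighbours on
the other side is sampled with probability at least
$1-e^{-\eta\Delta}\geq1-e^{-2}$. The product exceeds $1/2$, contrary to
$x\notin Z$.

\emph{For $x\notin Z$, fewer than $6\Delta/\eta$ edges of $T_x$ avoid
the hubs of $x$.} Suppose that there are $a\geq6\Delta/\eta$ of them.
The number spanned by the sample has mean $a\eta^2$ and variance at most
$a\eta^2+2a\Delta\eta^3\leq3a\Delta\eta^3$. By Chebyshev's inequality it
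vanishes with probability at most $3\Delta/(a\eta)\leq1/2$, again
contrary to $x\notin Z$.

\emph{At most $s/4$ vertices are hubs.} Suppose otherwise, and choose
for each hub $v$ a colour $x(v)\notin Z$ of which it is a hub. Take a
new sample $S\subseteq U$, at rate $1/\Delta$. Say that $v$ is
\emph{reached} if it has a neighbour in $S$ in the graph $T_{x(v)}$.
This has probability at least $1-1/e$. So with probability at least
$1/4$, half or more of the hubs are reached. Also
$|S|\leq4s/\Delta$ with probability $1-o(1)$, since the mean $2s/\Delta$
tends to infinity. Fix an $S$ with both properties, mark it by $p$, and
run its search to the end.

More than $s/8$ hubs are reached. By~(T3) and the first claim, at most
$(k-1)\cdot4/\eta<s/16$ of them have $x(v)$ found. Consider any other
reached hub $v$. Its descending edges to $S$ form an initial segment of
its list, and $x(v)$ occurs in that segment. Its final current colour
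therefore belongs to $X$. This colour has not been found, so it has not
been asked. Since the search has stopped, it is current for fewer than
$\theta$ vertices. There are thus at most $\theta|X|\leq s/16$ such
hubs. This contradiction proves the third claim.

Now delete from $M_0$ the edges that contain a hub and the edges with
colour in $Z$. By~(T1), the latter number at most $4t|Z|\leq s/4$. So at
least $s/2$ edges remain. By the second claim, the descending edges
between them with colours outside $Z$ number at most
\[
|X|\cdot\frac{6\Delta}{\eta}\leq12\,nt\Lambda^8\leq\frac{s\delta}{8}.
\]
Hence at most $s/4$ of the remaining edges are joined to more than
$\delta$ others. Deleting these leaves $M_1$.
\end{proof}

\subsection{Counting}

A matching is \emph{uniquely restricted}~\cite{GHL} in a graph if it is
the only perfect matching on its vertex set. Such matchings are few,
because their vertex sets determine them. A similar count of partial
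solutions is used for sparsification in~\cite{CMZ}.

Put $q=\lfloor s/(16\delta)\rfloor=\Theta\big(n/(t\Lambda^{10})\big)$.
Let $Q$ be the largest multiple of $q$ not exceeding $s/(64t)$, so that
$Q=\Theta(s/t)$. Write $H-Z$ for $H$ without the edges whose colours are
in $Z$. Consider sequences of $Q$ edges of $H$ with distinct colours,
cut into $Q/q$ consecutive segments of length $q$. Call such a sequence
\emph{rigid} if, for some set $Z$ of at most $20s/(t\Lambda^2)$ colours,
all its segments are uniquely restricted matchings of $H-Z$. This notion
does not refer to a scenario.

There are at most $(n+1)^{20s/(t\Lambda^2)}=2^{o(Q)}$ choices of $Z$.
Given $Z$, there are at most $\binom dq^2q!\leq(ed^2/q)^q$ choices for
each segment. So the number of rigid sequences is at most
\begin{equation}
\label{eq.count}
2^{o(Q)}\,(ed^2/q)^Q .
\end{equation}

Say that a sequence \emph{agrees} with a scenario if all its labels have
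the form $(\gamma(j),j)$. For a fixed rigid sequence, the probability
that $X$ is balanced and the sequence agrees is at most
\begin{equation}
\label{eq.prob}
t^{-Q}\,(2t/w)^Q=(2/w)^Q .
\end{equation}
Indeed, $Q$ distinct colours must belong to $X$, and then $Q$ distinct
clauses must choose prescribed variables.

On the other hand, many rigid sequences agree with a typical scenario.
Take $Z$ and $M_1$ from Lemma~\ref{lem.sparse}, and choose edges of
$M_1$ one at a time. Avoid the colours already used, which excludes at
most $4tQ\leq s/16$ edges. Avoid also the edges joined to an earlier
member of the current segment by a descending edge of $H-Z$, which
excludes at most $q\delta\leq s/16$. At least $s/8$ choices remain at
every step.

Every sequence so obtained is rigid. On the vertex set of one segment,
the only descending edges of $H-Z$ are those of the segment itself. Any
other perfect matching of this vertex set would thus have a strictly
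smaller sum of the differences $p(r)-p(c)$. This is impossible, as the
sum depends only on the vertex set.

Taking expectations, Lemma~\ref{lem.typical}, \eqref{eq.count}
and~\eqref{eq.prob} give
\[
(1-o(1))\Big(\frac s8\Big)^Q\leq
2^{o(Q)}\Big(\frac{2ed^2}{qw}\Big)^Q .
\]
Since $w=t^3$, it follows that
\[
d^2=\Omega(sqw)=\Omega\big(n^2t^2/\Lambda^{11}\big).
\]
But~\eqref{eq.small} says that $d^2\leq n^2t^2/\Lambda^{12}$. This is a
contradiction for large $n$, and Theorem~\ref{th.lower} is proved.

\section{Conclusion and perspectives}
\label{sec.conc}

A reduction from SAT to One-in-Two Matching need not pay for every
literal occurrence. In Section~\ref{sec.red} we lowered the average cost
of a clause from the $4w$ of~\cite{CFS} to $w^{1/3+o(1)}$ times a power
of $\log m$. In Section~\ref{sec.3dm} we saw that a third coordinate
removes the factor $w^{1/3}$. Section~\ref{sec.lower} shows that no
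projection to One-in-Two Matching can remove it. The two NP-complete
problems therefore differ by a polynomial factor as targets of
projections from SAT.

The remaining factor $m$ is unlikely to be lowered by a power, even by
arbitrary polynomial-time reductions. Both problems can be solved in
time $2^{O(d)}$, so dimension $O(m^{1-\varepsilon})$ would solve SAT in
time $2^{O(L^{1-\varepsilon})}$. This would contradict the
Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}, which remains
open after the recent refutation of the Exponential Time Hypothesis
(see~\cite{MIT}).

Three questions remain. Our lower bound concerns projections only, and we
do not know whether a general polynomial-time reduction can beat the
exponent $4/3$. Our matrices can be dense, whereas those of~\cite{CFS}
have $O(L)$ non-zero entries, and it would be useful to have both
economies at once. Finally, the logarithmic factors make
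Theorem~\ref{th.upper}(b) useless for clauses of fixed length $w$. We do
not know whether dimension $c_wm$, with $c_w=o(w)$, is possible in that
case.

\end{document}
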